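# The Finite-Width Edge of Chaos Beyond Regular Graphs: A Second-Order Window Law and an Unbalanced Bipartite Branch

Claude

*Autonomous unpublished manuscript*

## Abstract

At zero bias, the order/chaos crossing of a Gaussian MLP of width $F$ lies at log-gain $\sqrt{3/F}\,(1+o(1))$ above the linear boundary. For message-passing networks this has been proved only on non-bipartite regular graphs with uniform input. We treat a fixed connected graph with a symmetric nonnegative operator, nonzero self and neighbour weights, and any input not orthogonal to the Perron vector. The activation belongs to a class of analytic odd functions containing tanh, erf and arctan. All results concern zero bias and the window in which the distance $\nu$ to the linear boundary is of order $F^{-1/2}$.

On every non-bipartite graph we determine the top Lyapunov exponent $\chi$ up to $O(F^{-7/4+\delta})$. The crossing lies at $\nu=\sqrt{3/F}+K/F+O(F^{-5/4+\delta})$, where $K$ is an explicit spectral functional. For tanh, $K\ge 3/4$, with equality exactly when the operator has constant row sums. On a bipartite graph whose two sides carry unequal fourth moments of the Perron vector, $2F\chi$ converges to a different profile, given by an explicit three-dimensional diffusion. That profile is asymptotic to $-1/\log(1/s)$ as $s=\nu\sqrt F\to0$ and is positive for large $s$. These graphs therefore also change phase on the scale $F^{-1/2}$, unlike regular bipartite graphs with uniform input.

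## 1 Introduction

A random deep network is ordered or chaotic according to the sign of the growth rate of a small input perturbation (Poole et al., 2016; Schoenholz et al., 2017). At zero bias the infinite-width rate has a double zero, so a correction of size $1/F$ moves the transition by $F^{-1/2}$. The manuscript *How Root Multiplicity Displaces the Finite-Width Edge of Chaos in MLPs and Message-Passing Networks*, cited here as [RM], makes this precise. Its Theorem 3 gives
$$2F\chi=F\nu^2/3-1+o(1)$$
for MLPs and for non-bipartite regular graphs with node-uniform input. On regular bipartite graphs with uniform input the term $-1$ disappears.

That proof needs all nodes to carry the same state. On other graphs [RM] reports measurements and leaves three questions open. Does the leading law survive irregularity? Which property of the graph explains the larger displacement seen on graphs with hubs? Does the bipartite exception persist? We answer them in the large-width limit for a fixed graph, except on balanced bipartite graphs.

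Two new difficulties arise. First, the nonlinearity moves mass between the eigenvectors of the graph, and this affects the exponent at the orders we want. Second, depth tends to infinity at fixed width, so every rare event eventually happens. Such an event could leave the state or the tangent close to a decaying invariant subspace for a long time. We handle the first difficulty with correctors, and the second with a matrix anti-concentration inequality and Perron–Frobenius positivity.

**Contributions.** Under the assumptions of §2 we prove:

- the window law on every connected non-bipartite graph, for non-uniform inputs as well as uniform ones (Theorem 1);
- its next term, which identifies the graph functional in the crossing and, for the MLP, supplies a constant that [RM] estimates only numerically (Theorem 1, Corollary 1);
- the window law on unbalanced bipartite graphs, where the mean-field coefficient and the finite-width cost both change (Theorem 2).

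## 2 Setup and assumptions

The state $H^\ell$ and tangent $\dot H^\ell$ lie in $\mathbb R^{n\times F}$ and evolve by
$$Z^\ell=\sigma_{\rm s}H^\ell W_s^\ell+\sigma_{\rm n}AH^\ell W_n^\ell,\qquad H^{\ell+1}=\phi(Z^\ell),$$
$$\dot H^{\ell+1}=\phi'(Z^\ell)\odot\big(\sigma_{\rm s}\dot H^\ell W_s^\ell+\sigma_{\rm n}A\dot H^\ell W_n^\ell\big).$$
All weight entries are independent $\mathcal N(0,1/F)$.

**(A1) Graph.** $A$ is a fixed symmetric irreducible $n\times n$ matrix with nonnegative entries. Its orthonormal eigenpairs are $(\lambda_k,e_k)$, with Perron pair $\lambda_1=\mu>0$ and $e_1=e>0$. We call $A$ *bipartite* if $-\mu$ is an eigenvalue. The MLP is the case $n=1$.

**(A2) Activation.** $\phi(x)=x+ax^3+bx^5+\cdots$ is odd, satisfies $0<\phi'\le1$ on $\mathbb R$, and extends to a bounded holomorphic function on a strip around $\mathbb R$. Its Taylor coefficients of orders $3,5,\dots,4n-1$ are nonzero, so in particular $a<0$. The functions $\tanh x$, $\operatorname{erf}(\sqrt\pi x/2)$ and $\arctan x$ qualify for every $n$.

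**(A3) Window.** Put
$$g=\sigma_{\rm s}^2+\sigma_{\rm n}^2\mu^2,\qquad p=\sigma_{\rm n}^2\mu^2/g,\qquad \nu=\log g-\log g_{\rm lin}(F).$$
Here $\log g_{\rm lin}(F)=-\mathbb E\log(\chi^2_F/F)=1/F+O(F^{-2})$ is the linear boundary (Newman, 1986; [RM], Theorem 1). We assume $p\in[p_0,1-p_0]$ and $s:=\nu\sqrt F\in[s_0,s_1]$, for fixed $p_0,s_0,s_1>0$.

**(A4) Input.** The deterministic vectors $e^\top H^0$ and $e^\top\dot H^0$ are linearly independent.

Some condition on $H^0$ is needed, because an input that is odd under a graph automorphism stays odd and never excites $e$. If $e^\top H^0\neq0$, the tangents satisfying (A4) contain a basis. Our results therefore also hold for the operator norm of the input–output Jacobian.

**Notation.** The symbol $\chi$ denotes any limit point of $L^{-1}\log\|\dot H^L\|$ as $L\to\infty$. Statements about $\chi$ hold almost surely for all limit points at once. Their error bounds are deterministic and depend only on $A,\phi,p_0,s_0,s_1$, and on $\delta$ where it appears. The graph enters through
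$$\pi_4=\sum_ie_i^4,\qquad m=(e_i^3/\pi_4)_{i\le n},\qquad m_k=e_k^\top m,$$
where $e_i$ in a sum over nodes is the $i$-th entry of $e$. Note that $m_1=1$.

## 3 The Perron vector sets the second term

Define
$$K=\frac{5b}{2a^2}-\frac94+\sum_{k\ge2}\Big(\frac{5b}{2a^2}-\frac32+\frac{3\mu}{2p(\mu-\lambda_k)}\Big)m_k^2 .\tag{1}$$

**Theorem 1 (Second-order window law).** *Assume (A1)–(A4) and that $A$ is not bipartite. For every $\delta>0$,*
$$2\chi=\frac{\nu^2}{3}-\frac1F+\frac{2\nu}{3F}-\frac29(1+K)\,\nu^3+O(F^{-7/4+\delta}).\tag{2}$$

**Proof sketch (Appendix A.1–A.5).** The joint covariance of state and tangent is a Markov chain. Except on a superpolynomially small fraction of layers, it is concentrated on the Perron mode, the state variance is near its mean-field value, and the two vectors are almost orthogonal. We follow the component of the tangent orthogonal to the state, measured along a slightly tilted Perron vector. A Hermite expansion gives its growth per layer, and three stationarity identities give the required averages.

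**Corollary 1 (The crossing).** *Under the assumptions of Theorem 1 and for large $F$, $\chi$ has the sign of*
$$\nu-\sqrt{3/F}-K/F$$
*whenever this difference exceeds $F^{-5/4+\delta}$ in modulus. For tanh,*
$$K=\frac34+\frac32\sum_{k\ge2}\Big(1+\frac{\mu}{p(\mu-\lambda_k)}\Big)m_k^2 .$$
*Hence $K\ge3/4$, with equality if and only if $A$ has constant row sums.*

*Proof.* The polynomial in (2) has slope of order $F^{-1/2}$ in the window. At $\nu=\sqrt{3/F}+K/F$ its value is $O(F^{-2})$. Apply (2) with $\delta/2$ in place of $\delta$. For tanh, $b/a^2=6/5$. Finally, $m_k=0$ for all $k\ge2$ exactly when $m$ is parallel to $e$, that is, when $e$ is constant. □

**Reading the constant.** For tanh, an irregular non-bipartite graph crosses strictly later than the MLP once $F$ is large. The excess is of order $1/F$, so the ratio of the two displacements tends to one. The unweighted sum $\sum_km_k^2=\sum_ie_i^6/\pi_4^2$ is the statistic that [RM] found to correlate with the excess on hub graphs. Formula (1) shows that it must be weighted by the resolvent of $A$.

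For the MLP, $K$ equals $3/4$, $0$ and $9/4$ for tanh, erf and arctan. As a consistency check, for tanh at $s=2.25$ formula (2) gives the limit $-2.93$ for $\sqrt F\,(2F\chi-s^2/3+1)$. The simulations in [RM] give $-3.03$ and $-3.06$.

## 4 Unbalanced bipartite graphs are displaced too

Let $A$ be bipartite with sides $V_1,V_2$. Its *imbalance* is
$$\theta=\pi_4^{-2}\Big(\sum_{i\in V_1}e_i^4-\sum_{i\in V_2}e_i^4\Big)^2\in[0,1).$$
Regular bipartite graphs have $\theta=0$. The complete bipartite graph with sides of sizes $n_1,n_2$ has $\theta=(n_1-n_2)^2/(n_1+n_2)^2$.

Both eigenvalues $\pm\mu$ are now critical. Each carries a $2\times2$ covariance $\Sigma_\pm$ of state and tangent, and the division between the two remains random on the time scale of $F$ layers. Record it by
$$\mathsf Y=\begin{pmatrix}y_1&y_2\\y_2&y_3\end{pmatrix}=\mathsf C^{-1}(\Sigma_+-\Sigma_-)\mathsf C^{-\top}\in\mathcal X:=\{-I\preceq\mathsf Y\preceq I\},$$
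where $\mathsf C$ is the lower-triangular Cholesky factor of $\Sigma_++\Sigma_-$. We regard a function of $\mathsf Y$ as a function of $(\Sigma_+,\Sigma_-)$ and evaluate its derivatives at $\Sigma_\pm=(I\pm\mathsf Y)/2$. Put
$$\mathcal L_0f=\tfrac12\sum_j\mathbb E\,\nabla_j^2f\,[\zeta_j\zeta_j^\top-\Sigma_j,\ \zeta_j\zeta_j^\top-\Sigma_j],\qquad\zeta_j\sim\mathcal N(0,\Sigma_j),$$
$$\mathcal H(\mathsf Y)=\begin{pmatrix}y_1^3&3y_1^2y_2\\3y_1^2y_2&3y_1^2y_3+6y_1y_2^2\end{pmatrix},\qquad\omega=\frac{\theta(1-p)}{4p},$$
$$\Upsilon_\pm=\omega\Sigma_\mp+\tfrac1{12}\big[(1+\theta)\mathcal H(I)\pm(1-\theta)\mathcal H(\mathsf Y)\big].\tag{3}$$
Let $\partial_\Upsilon$ be the derivative in the direction $(\Upsilon_+,\Upsilon_-)$, and set $\mathcal L=\mathcal L_0+s^2\partial_\Upsilon$.

**Theorem 2 (Unbalanced bipartite branch).** *Assume (A1)–(A4) and that $A$ is bipartite with $\theta>0$. For each $s>0$, exactly one probability measure $\pi_s$ on $\mathcal X$ satisfies $\int\mathcal Lf\,d\pi_s=0$ for all smooth $f$. Uniformly in the window,*
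$$2F\chi=\Gamma(s)+o(1),\qquad\Gamma(s)=\frac{1+\theta}3s^2+\frac12\int\big(y_1^2-y_1y_3-y_3^2-y_2^2-1\big)\,d\pi_s .$$
*The function $\Gamma$ is continuous and depends on the network only through $(\theta,p)$. Moreover:*

1. *$\big|\Gamma(s)-\frac{1+\theta}{3}s^2+\frac12\big|\le\frac58$ for all $s>0$;*
2. *$\Gamma(s)=\frac{1+\theta}{3}s^2-\frac12+O(s^{-2})$ as $s\to\infty$;*
3. *$\Gamma(s)=-(1+o(1))/\log(1/s)$ as $s\to0$.*

The proof is in Appendix A.6. By (3) of the theorem, the network is ordered at $\nu=s/\sqrt F$ for every sufficiently small fixed $s$ and all large $F$. By (1), it is chaotic there when $s^2>27/(8(1+\theta))$. The $o(F^{-1/2})$ displacement of regular bipartite graphs with uniform input therefore fails on every graph with $\theta>0$.

## 5 Discussion and limitations

**Related work.** The closest result is [RM]. The double root, the alignment cost $1/F$, and the use of stationarity identities to evaluate them come from there. For the tanh MLP, its Proposition 9 derives one part of the $F^{-3/2}$ term in (2). It also suggests, without proof, that $\pi_4$ rescales the cubic coefficient on an irregular graph.

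Caesar (2026) computes the $1/F$ drift of the log-distance in fully connected networks by a perturbative expansion, and also finds the $F^{-1/2}$ displacement at zero bias. Epping et al. (2024) study chaos in graph convolutional networks at infinite width. The operator $\mathcal L_0$ generates independent copies of the linear covariance SDE of Li, Nica and Roy (2022).

Several tools are borrowed. Controlling Birkhoff sums through a Fokker–Planck operator follows Schulz-Baldes (2006). The corrector in Lemma 5 is a perturbed test function in the sense of Papanicolaou, Stroock and Varadhan (1977). The ray estimate in Lemma 1 is a doubling inequality of the kind studied by Roytwarf and Yomdin (1997). An inverse-logarithmic exponent also occurs for $2\times2$ random matrix products (Comets, Giacomin and Greenblatt, 2019).

**Limitations.** Assumption (A2) asks for analyticity, where [RM] asks for five derivatives and some shape conditions. Our constants depend on the graph, so graphs growing with $F$ are not covered. Balanced bipartite graphs are not covered either. We do not prove that $\Gamma$ has only one zero, and we make no claim outside the window. We bound all limit points of $L^{-1}\log\|\dot H^L\|$ but do not prove that they coincide at fixed $F$.

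## References

[RM] Anonymous. How root multiplicity displaces the finite-width edge of chaos in MLPs and message-passing networks. Manuscript under review.

A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

F. Comets, G. Giacomin and R. L. Greenblatt. Continuum limit of random matrix products in statistical mechanics of disordered systems. *Comm. Math. Phys.* 369, 2019.

B. Epping, A. René, M. Helias and M. T. Schaub. Graph neural networks do not always oversmooth. *NeurIPS*, 2024.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

M. B. Li, M. Nica and D. M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.

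C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.

G. Papanicolaou, D. Stroock and S. R. S. Varadhan. Martingale approach to some limit theorems. *Duke Turbulence Conference*, 1977.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

N. Roytwarf and Y. Yomdin. Bernstein classes. *Ann. Inst. Fourier* 47, 1997.

S. S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

H. Schulz-Baldes. Lyapunov exponents at anomalies of $SL(2,\mathbb R)$-actions. arXiv:math-ph/0607026, 2006.

## A Proofs

**Proof map.** Sections A.1–A.4 are common to both theorems and end in Proposition 1, which describes a typical layer. Section A.5 proves Theorem 1, and Section A.6 proves Theorem 2.

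### A.1 The covariance chain and conventions

Put $\epsilon=F^{-1/2}$, so that $\nu\asymp\epsilon$. A prime marks the next layer and $\Delta$ an increment. The symbol $\mathbb E$ is expectation given the past, and an overline is the average over the $F$ channels.

Given the past, the columns $(z,u)\in\mathbb R^{2n}$ of the pre-activation and its tangent are i.i.d. centred Gaussian. Write their covariance as $\Sigma=\left(\begin{smallmatrix}Q&R\\R^\top&V\end{smallmatrix}\right)$. With $\Phi=(\phi(z),\phi'(z)\odot u)$,
$$\Sigma'=g\,T(\mathcal G),\qquad\mathcal G=\overline{\Phi\Phi^\top},$$
where $T$ acts on each $n\times n$ block by
$$T(X)=(1-p)X+pAXA/\mu^2=BXB+\tilde BX\tilde B,$$
$$B=(1-p)I+pA/\mu,\qquad\tilde B=\sqrt{p(1-p)}\,(I-A/\mu).$$
The matrix $B$ is entrywise nonnegative, $Be=e$, and $\tilde Be=0$.

Put $\tau=\operatorname{tr}Q$ and $\upsilon=\operatorname{tr}V$. Then $\upsilon_\ell\asymp\|\dot H^\ell\|^2/F$. Since $\phi$ is bounded, $\tau_\ell\le\tau_{\max}$ for all $\ell\ge1$, where $\tau_{\max}$ is a constant.

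Only odd Wiener chaoses occur in $\Phi$. Separating the first from the rest gives
$$\mathbb E\mathcal G=\mathcal D\Sigma\mathcal D^\top+\Xi,\qquad\Xi\succeq0,\qquad\mathcal D=\begin{pmatrix}D&0\\\operatorname{diag}(\psi_iR_{ii})&D\end{pmatrix},\tag{4}$$
where $D=\operatorname{diag}\mathbb E\phi'(z_i)$ and $\psi_i=\mathbb E\phi'''(z_i)$.

**Spectral blocks.** Let $\Sigma_{jk}$ be the $2\times2$ cross-covariance of $(e_j^\top z,e_j^\top u)$ and $(e_k^\top z,e_k^\top u)$. The map $T$ multiplies it by $\beta_{jk}=1-p+p\lambda_j\lambda_k/\mu^2$.

The *top* indices form the set $\mathcal J=\{1\}$, or $\mathcal J=\{+,-\}$ in the bipartite case. There $e_+=e$ and $e_-=Se$, where $S$ is the diagonal sign matrix of the bipartition and $SAS=-A$. For $j\in\mathcal J$ write $\Sigma_j=\Sigma_{jj}$. All other blocks are called *transverse*, and they satisfy $|\beta_{jk}|\le\beta_*<1$. Put
$$\bar\Sigma=\sum_{j\in\mathcal J}\Sigma_j=\begin{pmatrix}q&r\\r&v\end{pmatrix},\qquad\rho=\frac r{\sqrt{qv}},\qquad w=v-\frac{r^2}q,\qquad t=6|a|\pi_4q .$$
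The quantities $q_j,w_j$ are defined in the same way from $\Sigma_j$. In *normalized units*, $z$ is divided by $\sqrt q$ and $u$ by $\sqrt v$, with both factors held fixed during one step.

**Time averages.** Fix a sample path and a free ultrafilter, and let $\langle f\rangle$ be the limit of $L^{-1}\sum_{\ell<L}f_\ell$ along it. Every value of $2\chi$ has the form $\langle\Delta\log\upsilon\rangle$. The functional $\langle\cdot\rangle$ is positive and linear, and it vanishes on increments of bounded sequences. By the martingale strong law, $\langle f\rangle=\langle\mathbb Ef\rangle$ almost surely when the conditional variances are bounded. We use only countably many such $f$.

A set of layers is *negligible* if its frequency is $O(F^{-k})$ for every $k$. We write $X=\tilde O(Y)$ if, for every $\delta>0$, $|X|\le F^\delta Y$ outside a negligible set. For a function of one channel, the bound refers to each conditional $L^k$ norm.

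Two conventions shorten the exposition.

- One-step expansions are made on the event that the normalized sampling errors are at most $F^\delta\epsilon$. Its complement has conditional probability $O(F^{-k})$ for every $k$, so this restriction does not affect the conditional means to the orders stated.
- A test function defined only where certain estimates hold is set to zero elsewhere. Our functions of this kind are bounded by a power of $F$, and the layers where the estimates switch on or off are negligible. The average of $\mathbb E\Delta f$ over the layers where the estimates hold is then $O(F^{-k})$ for every $k$.

### A.2 A sampling inequality that tolerates degenerate covariances

**Lemma 1.** *Let $\tau\le\tau_{\max}$ and $F\ge2n$. Then $\mathbb E\mathcal G\succeq c\Sigma$. There is also a random variable $\xi^0\ge0$, with $\mathbb E(\xi^0)^k\le C_k\epsilon^k$ for every $k$, such that*
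$$e^{-\xi^0}\,\mathbb E\mathcal G\preceq\mathcal G\preceq(1+\xi^0)\,\mathbb E\mathcal G .$$
*The constants do not depend on $\Sigma$.*

*Proof.* Write $(z,u)=\Sigma^{1/2}x$ with $x$ standard normal. Fix $\alpha\in\mathbb R^{2n}$ and put $G(x)=\alpha^\top\Phi$. Let $G_k$ be the homogeneous Taylor term of degree $k$ at $x=0$. For a unit vector $\vartheta$ put $M(\vartheta)=\max_{k<4n}|G_k(\vartheta)|$, and let $M=\max_\vartheta M(\vartheta)$.

*Step 1: growth along a ray.* On the ray $x=\sigma\vartheta$ we have $z_i=\sigma\zeta_i$ with $|\zeta_i|\le\sqrt{\tau_{\max}}$. Thus $G(\sigma\vartheta)$ is a linear combination, with coefficients independent of $\sigma$, of values and first derivatives of the odd function $\zeta\mapsto\phi(\sigma\zeta)$ at $\zeta_1,\dots,\zeta_n$.

List these points twice each as $y_0,\dots,y_{2n-1}$. The Hermite interpolant at $\pm y_0,\dots,\pm y_{2n-1}$ is odd, and its Newton form is
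$$\sum_{j<2n}E_j(\sigma)\,\zeta\prod_{i<j}(\zeta^2-y_i^2),$$
where $E_j(\sigma)$ is the divided difference at $\pm y_0,\dots,\pm y_j$. Hence $G(\sigma\vartheta)=\sum_j\gamma_jE_j(\sigma)$ with $\gamma_j$ independent of $\sigma$.

By the Hermite–Genocchi formula, $E_j(\sigma)$ is $\sigma^{2j+1}/(2j+1)!$ times an average of $\phi^{(2j+1)}(\sigma y)$ over $|y|\le\sqrt{\tau_{\max}}$. So $E_j$ is holomorphic on a fixed strip and bounded there by $C(1+|\sigma|)^{4n}$. By (A2), its first Taylor term is a fixed nonzero multiple of $\sigma^{2j+1}$. Solving this triangular system gives $|\gamma_j|\le CM(\vartheta)$. Therefore
$$|G(\sigma\vartheta)|\le CM(\vartheta)(1+|\sigma|)^{4n}$$
on the strip, and $\|G\|_k\le C_kM$. If $M=0$ then $G=0$, so assume $M>0$.

*Step 2: small values.* For $M(\vartheta)>0$, divide $G(\sigma\vartheta)$ by $CM(\vartheta)(\sigma+iC)^{4n}$ to obtain a function $h$ with $|h|\le1$ on the strip. Cauchy's estimate gives a point $\sigma_0$ in a fixed small disc with $|h(\sigma_0)|\ge c$.

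Apply the Riesz representation to the nonnegative superharmonic function $-\log|h|$, with the Green and Poisson kernels normalized at $\sigma_0$. For real $\sigma$ it gives
$$-\log|h(\sigma)|\le Ce^{C|\sigma|}\int\Big(1+\log_+\frac1{|\sigma-\zeta|}\Big)d\varpi(\zeta),$$
where $\varpi$ has mass at most $C$. The kernel bound follows by mapping the strip to the disc. By Minkowski's inequality, $\log_-(|G|/M(\vartheta))$ has bounded moments under the law of the Gaussian radius.

A polynomial $P$ of degree $d$ in Gaussian variables satisfies $\mathbb P(|P|\le\eta\|P\|_2)\le Cd\,\eta^{1/d}$ (Carbery and Wright, 2001). Applied to the $G_k$, this bounds the moments of $\log(M/M(\vartheta))$ for uniform $\vartheta$. Hence $\log_-(|G|/M)$ has bounded moments, and $\|G\|_2\asymp M$. In particular,
$$\alpha^\top\mathbb E\mathcal G\,\alpha\ge cM^2\ge c|\nabla G(0)|^2=c\,\alpha^\top\Sigma\alpha .$$

*Step 3: the sample covariance.* Whiten $\Phi$ on the range of $\mathbb E\mathcal G$, obtaining an isotropic vector $\Psi$ of dimension $d\le2n$. By Steps 1 and 2, every unit projection of $\Psi$ has bounded moments and bounded logarithmic moments. Thus $\|\overline{\Psi\Psi^\top}-I\|$ has $L^k$ norms $O(\epsilon)$.

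The determinant of the first $d$ samples is, up to sign, a product of successive distances to a span. Each distance is at least the modulus of a unit projection chosen independently of that sample. Hence the least eigenvalue $\lambda$ of $\overline{\Psi\Psi^\top}$ satisfies $\|\log_-\lambda\|_k\le C_k\log F$. Since $\mathbb P(\lambda<1/2)=O(F^{-k})$ for every $k$, Cauchy–Schwarz improves this to $C_k\epsilon$. Take $\xi^0=\log_-\lambda+\|\overline{\Psi\Psi^\top}-I\|$. □

### A.3 Recovery from rare events

Assumption (A2) gives $\phi(x)^2\le x^2-c\min(x^2,x^4)$. Hence $\mathbb E\tau'^k\le\tau^k(1+C_k\epsilon-c\tau)$. Averaging yields $\langle\tau^{k+1}\rangle\le C_k\epsilon\langle\tau^k\rangle$, so $\langle\tau^k\rangle\le C_k\epsilon^k$.

Put $\xi=C(\xi^0+\tau+\epsilon)$ with $C$ large. Then $\langle\xi^k\rangle\le C_k\epsilon^k$. Lemma 1 and $|\phi'(x)-1|\le Cx^2$ give, in trace norm,
$$\|Q'-TQ\|\le\xi\tau,\qquad\|R'-TR\|\le\xi\sqrt{\tau\upsilon},\qquad\|V'-TV\|\le\xi\upsilon .\tag{5}$$
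They also give $\Sigma'\succeq ce^{-\xi}T\Sigma$. In particular $|\Delta\log\tau|$ and $|\Delta\log\upsilon|$ are at most $C+\xi$.

At layer $0$, Lemma 1 applies with a constant depending on the input. By (A4), $q_1$ and $w_1$ are therefore positive at every layer, almost surely.

**Lemma 2 (Persistence).** *For $j\in\mathcal J$ and $1\le\ell_0\le\ell$,*
$$\tau_\ell\ge c\,q_j(\ell_0)\exp\Big(-\sum_{\ell_0\le i<\ell}\xi_i\Big),\qquad\upsilon_\ell\ge c\,w_j(\ell_0)\exp\Big(-\sum_{\ell_0\le i<\ell}\xi_i\Big).$$

*Proof.* Conjugation by $S$ commutes with $T$ and fixes $D$, so it suffices to treat $e_j=e$. For $\ell\le\ell_0+n$, iterate $\Sigma'\succeq ce^{-\xi}T\Sigma$.

The projection $\Pi=ee^\top$ is a polynomial in $A$ of degree less than $n$. Also, $T^n\Sigma$ is a combination of the matrices $A^k\Sigma A^k$, $0\le k\le n$, with coefficients bounded below. Cauchy–Schwarz gives $T^n\Sigma\succeq c\,\Pi\Sigma\Pi$, blockwise. Thus at layer $\ell_0+n$ we have $\Sigma\succeq(0,y)(0,y)^\top$, where $y$ is a positive multiple of $e$ with
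$$|y|^2=c\,w_j(\ell_0)\exp\Big(-\sum_{\ell_0\le i<\ell_0+n}\xi_i\Big).$$

By (4), Lemma 1 and $T(X)\succeq BXB$, a minorant of this form passes to the next layer with $y'=e^{-\xi^0/2}BDy$. Nonnegativity of $y$ is preserved. Since $\min_iD_{ii}\ge e^{-C\tau}$ and $Be=e$, we get $(e^\top y')^2\ge e^{-\xi}(e^\top y)^2$. Finally, $\upsilon\ge(e^\top y)^2$. The bound on $\tau$ follows by the same argument applied to $Q$ alone. □

Define the cones $\mathcal K_Q=\{q\ge\tau/2\}$ and $\mathcal K_V=\{v\ge\upsilon/2\}$. By (5), there are $c_1>0$ and $0<c_0\le c_1/6$ such that leaving either cone requires $\xi\ge c_0$, and
$$\Delta\log\tau\le2\xi-c_1\mathbf 1_{\mathcal K_Q^c},\qquad\Delta\log\upsilon\le2\xi-c_1\mathbf 1_{\mathcal K_V^c}.\tag{6}$$
Exits from the cones are thus negligible. So are entries, which alternate with exits.

**Lemma 3.** *The complement of $\mathcal K_Q$ is negligible. The normalized transverse blocks of $Q$ are $\tilde O(\epsilon)$. On $\mathcal K_V$, the same holds for all transverse blocks of $\Sigma$.*

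*Proof.* Suppose layer $\ell_0$ lies in $\mathcal K_Q$ and the next $k\ge1$ layers do not. Some top index has $q_j(\ell_0)\ge\tau_{\ell_0}/4$. Comparing Lemma 2 with (6) gives
$$c_1k\le C+3\sum_{i=\ell_0}^{\ell_0+k}\xi_i .$$
The terms with $\xi_i<c_0$ can be absorbed on the left, and $\xi_{\ell_0}\ge c_0$. Hence $k\le C\sum_i\xi_i\mathbf 1\{\xi_i\ge c_0\}$.

The stretch before the first visit to $\mathcal K_Q$ obeys the same bound with an additional finite constant. Summing over excursions shows that $\mathcal K_Q^c$ has frequency at most $C\langle\xi\mathbf 1\{\xi\ge c_0\}\rangle$, which is $O(F^{-k})$ for every $k$.

While the chain stays in the relevant cones with $\xi\le F^\delta\epsilon$, (5) multiplies the Frobenius norm of the normalized transverse part by at most $(1+\beta_*)/2$ and adds $O(\xi)$. All but negligibly many layers in these cones are preceded by $\lceil\log^2F\rceil$ such steps. □

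**Lemma 4 (Drift).** *Let $y$ be adapted, with $\Delta y=\tilde O(\epsilon)$ and $\langle(\Delta y)^2\rangle\le F^C$. Put $\Lambda=F^\gamma\epsilon^{1/2}$ with $0<\gamma<1/4$. Suppose that, outside a negligible set, $y\ge\Lambda$ implies $\mathbb E\Delta y\le-c\epsilon\Lambda$. Then $\{y\ge2\Lambda\}$ is negligible.*

*Proof.* Put $k=\epsilon^{-1/2}$, $f=\log(1+e^{k(y-2\Lambda)})$ and $P=1-e^{-f}$. Since $f\ge0$, we have $\langle\Delta f\rangle\ge0$. When $|k\Delta y|\le1$,
$$\Delta f\le P\big(k\Delta y+k^2(\Delta y)^2\big).$$
For $y\ge\Lambda$, the conditional mean of the right side is at most $-ck\epsilon\Lambda P/2$. For $y<\Lambda$, we have $P\le e^{-F^\gamma}$. Negligible layers contribute $O(F^{-j})$ for every $j$, by Cauchy–Schwarz. Hence $\langle P\mathbf 1\{y\ge\Lambda\}\rangle=O(F^{-j})$ for every $j$. Since $P\ge1/2$ when $y\ge2\Lambda$, the claim follows. □

### A.4 The typical layer

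Put $\mathsf M=\operatorname{diag}(e_i^2)/\pi_4$ and $\mathsf M_{jk}=e_j^\top\mathsf Me_k$. Then $\mathsf M_{jj}=1$ for $j\in\mathcal J$, and $\mathsf M_{+-}^2=\theta$. Lemma 3 gives $D=I-\frac t2\mathsf M+\tilde O(\epsilon^2)$, and hence
$$\mathbb E\Delta\log q=\nu-t+\tilde O(\epsilon^2).$$
Apply Lemma 4 to $y=\pm\log(t/\nu)$, with $q$ replaced by $\max(q,\tau/2)$ in the definition of $t$. This yields
$$t=\nu+\tilde O(\epsilon^{3/2}).\tag{7}$$

On $\mathcal K_V$, put $\mathsf E=\left(\begin{smallmatrix}1&0\\2r/q&1\end{smallmatrix}\right)$ and define corrected top blocks
$$\hat\Sigma_j=\Sigma_j-\frac t2\sum_{k\ne j}\frac{\mathsf M_{jk}}{1-\beta_{jk}}\big(\mathsf E\Sigma_{kj}+\Sigma_{jk}\mathsf E^\top\big).$$
In normalized units, $\hat\Sigma_j=\Sigma_j+\tilde O(\epsilon^2)$. In the same units set $\Upsilon_1=\frac16\mathcal H(\bar\Sigma)$ in the non-bipartite case. In the bipartite case set
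$$\Upsilon_\pm=\omega\,\mathsf E\Sigma_\mp\mathsf E^\top+\tfrac1{12}\big[(1+\theta)\mathcal H(\bar\Sigma)\pm(1-\theta)\mathcal H(\Sigma_+-\Sigma_-)\big].$$
At $\rho=0$ this is (3).

**Lemma 5 (One step).** *On $\mathcal K_V$, in normalized units,*
$$\mathbb E\hat\Sigma_j'=\mathsf L\hat\Sigma_j\mathsf L^\top+t^2\Upsilon_j+\tilde O(\epsilon^3),\qquad\hat\Sigma_j'-\mathbb E\hat\Sigma_j'=\mathcal W_j+\tilde O(\epsilon^2).$$
*Here $\mathcal W_j$ is the centred sample covariance of $(e_j^\top z,e_j^\top u)$. The matrix $\mathsf L$ does not depend on $j$ and has the form*
$$\mathsf L=(1+\tilde O(\epsilon))\begin{pmatrix}1&0\\-t\rho+\tilde O(\epsilon^2)&1\end{pmatrix}.$$
*Consequently, for a smooth function $f$ of the top blocks,*
$$\mathbb E\Delta f(\hat\Sigma)=f(\mathsf L\hat\Sigma\mathsf L^\top)-f(\hat\Sigma)+t^2\partial_\Upsilon f+F^{-1}\mathcal L_0f+\tilde O(\epsilon^3).\tag{8}$$

*Proof.* At node $i$, the covariance of $(z_i,u_i)$ is $e_i^2\bar\Sigma+\tilde O(\epsilon)$. Thus $\mathcal D=I-\frac t2\mathsf E\otimes\mathsf M+\tilde O(\epsilon^2)$. For $j\in\mathcal J$ and $k\neq j$, (4) gives
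$$\mathbb E\Sigma_{kj}'=\beta_{jk}\Big[\Sigma_{kj}-\frac t2\mathsf M_{jk}\big(\mathsf E\Sigma_j+\Sigma_{kk}\mathsf E^\top\big)\Big]+\tilde O(\epsilon^2),$$
$$g^{-1}\mathbb E\Sigma_j'=\mathcal D_{jj}\Sigma_j\mathcal D_{jj}^\top-\frac t2\sum_{k\ne j}\mathsf M_{jk}\big(\mathsf E\Sigma_{kj}+\Sigma_{jk}\mathsf E^\top\big)+\frac{\theta t^2}4\mathsf E\Sigma_{-j}\mathsf E^\top+\Xi_{jj}+\tilde O(\epsilon^3).$$
The term with $\Sigma_{-j}$ is present only in the bipartite case.

In one step, $t$ changes by $\tilde O(\epsilon^2)$ and $\mathsf E$ by $\tilde O(\epsilon)$. Substitute both displays into the definition of $\hat\Sigma_j'$. The terms linear in $\Sigma_{kj}$ reproduce the corrector, because $1+\beta/(1-\beta)=1/(1-\beta)$. The terms in $\Sigma_j$ are collected by
$$\mathsf L=\sqrt g\Big(\mathcal D_{jj}+\frac{t^2}4\sum_{k\neq j}\frac{\beta_{jk}\mathsf M_{jk}^2}{1-\beta_{jk}}\,\mathsf E^2\Big).$$
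Conjugation by $S$ shows that this is the same for $j=+$ and $j=-$. The coefficient of $\mathsf E\Sigma_{-j}\mathsf E^\top$ becomes $\frac{\theta t^2}4\cdot\frac{1+\beta_{+-}}{1-\beta_{+-}}=\omega t^2$, since $\beta_{+-}=1-2p$.

The part of $\Phi_i$ beyond the first chaos is $aq\,({:}z_i^3{:},\,3\,{:}z_i^2u_i{:})+\tilde O(\epsilon^2)$, where colons denote Wick products. If two Gaussian pairs have symmetric cross-covariance $X$, Wick's formula gives $6\mathcal H(X)$ for the cross-covariance of these cubic pairs.

For nodes $i,i'$ we have $X=e_ie_{i'}\bar\Sigma+\tilde O(\epsilon)$. The exception is a pair on opposite sides of a bipartition, where $\Sigma_+-\Sigma_-$ replaces $\bar\Sigma$. Pairs on the same side carry the fraction $(1+\theta)/2$ of $\pi_4^2$. Since $6a^2q^2\pi_4^2=t^2/6$, summation gives the $\mathcal H$ terms of $\Upsilon_j$.

The fluctuation formula follows from $\Phi=(z,u)+\tilde O(\epsilon)$ and the size of the corrector. The covariance of $\mathcal W_+$ with $\mathcal W_-$ is $\tilde O(\epsilon^4)$, because $\Sigma_{+-}=\tilde O(\epsilon)$. Taylor's formula now gives (8). □

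The matrices $\mathcal H(\bar\Sigma)\pm\mathcal H(\Sigma_+-\Sigma_-)$ are positive semidefinite. Indeed, they are proportional to the covariances of the sum and difference of the cubic pairs built from $\zeta_++\zeta_-$ and $\zeta_+-\zeta_-$, for independent $\zeta_\pm\sim\mathcal N(0,\Sigma_\pm)$. Hence
$$\sum_j\Upsilon_j\succeq\tfrac16\mathcal H(\bar\Sigma),\qquad\Upsilon_\pm\succeq\tfrac\theta6\mathcal H(\bar\Sigma),\qquad\Xi_{++}\succeq\tfrac{\theta t^2}6\mathcal H(\bar\Sigma)-\tilde O(\epsilon^3)I.\tag{9}$$

**Proposition 1.** *Suppose $A$ is non-bipartite, or bipartite with $\theta>0$. Then $\mathcal K_V^c$ is negligible and $\rho=\tilde O(\epsilon^{1/2})$. Moreover, for every $k$,*
$$2\chi=\langle\mathbb E\Delta\log(w/q)\rangle+O(F^{-k}),\tag{10}$$
*where the average is over the typical layers. In (10), $w$ and $q$ may be replaced by any adapted quantities that agree with them up to bounded factors on those layers.*

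*Proof. Step 1: alignment is small on $\mathcal K_V$.* Let $\hat\rho$ be the correlation computed from $\sum_j\hat\Sigma_j$, and put $\varkappa=1-\rho^2$.

Congruence by $\mathsf L$ and addition of the $\mathcal W_j$ each change $\det\bar\Sigma$ by a relative amount $\tilde O(\epsilon)$. Hence $\Delta\hat\rho=\tilde O(\epsilon(\varkappa+\epsilon))$. By (8),
$$\mathbb E\Delta\hat\rho=-t\rho\varkappa+t^2\partial_\Upsilon\rho+F^{-1}\mathcal L_0\rho+\tilde O(\epsilon^2(\varkappa+\epsilon)).$$
At $\rho=1$ all top blocks are multiples of one rank-one matrix, so $\mathcal L_0\rho=0$. At the same points (9) gives
$$-2\partial_\Upsilon\rho\ge\tfrac16(-1,1)\mathcal H(\bar\Sigma)(-1,1)^\top=\tfrac23 .$$
By compactness and (7), the two middle terms in the formula for $\mathbb E\Delta\hat\rho$ sum to at most $-c\epsilon^2$ when $\rho$ is near $1$. Away from $1$, the first term dominates as soon as $\rho\ge\Lambda/2$. Thus
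$$\mathbb E\Delta\hat\rho\le-c\epsilon\rho(\varkappa+\epsilon)\qquad\text{for }\rho\ge\Lambda/2 .$$

Take $y=\operatorname{artanh}(\hat\rho/(1+\epsilon))$, set to zero outside $\mathcal K_V$. Its derivative in $\hat\rho$ is of order $(\varkappa+\epsilon)^{-1}$, and its second derivative is $O((\varkappa+\epsilon)^{-2})$. So $\Delta y=\tilde O(\epsilon)$, and $\mathbb E\Delta y\le-c\epsilon\Lambda$ when $y\ge\Lambda$. Apply Lemma 4 to $y$ and, symmetrically, to $-y$. This gives $\rho=\tilde O(\epsilon^{1/2})$ on $\mathcal K_V$.

*Step 2: the tangent returns.* Let $\mathcal R=\mathcal K_V\cap\{w_1\ge\epsilon^3\upsilon\}$. We claim that $\mathcal N=\mathcal K_V\setminus\mathcal R$ is negligible. In the non-bipartite case this follows from $w_1=v(1-\rho^2)$. In the bipartite case, (9) and Step 1 give $\Sigma_+'\succeq e^{-\xi}\Xi_{++}\succeq c\epsilon^2I$ in normalized units, which proves the claim.

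Suppose $\ell_0\in\mathcal R$ and the next $k\ge1$ layers are not in $\mathcal R$. Lemma 2 and (6) give
$$c_1k\le C\log F+\sum_{i=\ell_0}^{\ell_0+k}\big(3\xi_i+c_1\mathbf 1_{\mathcal N}(i)\big).$$
Either $\xi_{\ell_0}\ge c_0$ or $\ell_0+1\in\mathcal N$. Therefore
$$k\le C\log F\sum_{i=\ell_0}^{\ell_0+k}\big(\xi_i\mathbf 1\{\xi_i\ge c_0\}+\mathbf 1_{\mathcal N}(i)\big).$$
The initial stretch adds only a finite constant, because $w_1>0$. Summing over excursions shows that $\mathcal R^c$ is negligible.

*Step 3: the exponent.* On typical layers, $\log(w/q)-\log\upsilon=O(\log F)$, so its increments have negligible average. Elsewhere, $|\Delta\log\upsilon|\le C+\xi$, and Cauchy–Schwarz applies. □

### A.5 Proof of Theorem 1

Write $\beta_k=\beta_{1k}=1-p(1-\lambda_k/\mu)$, $\Pi^\perp=I-ee^\top$ and $m^\perp=m-e$. Put
$$h=\sum_{k\ge2}\frac{\beta_km_k}{1-\beta_k}e_k,\qquad\varsigma=m^\top h,\qquad\kappa=\frac b{a^2}|m|^2 .$$
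Then (1) reads $K=\frac52\kappa+\frac32\varsigma-\frac94$.

**Step 1: tilted coordinates.** We have $\Pi^\perp\Phi=\Pi^\perp(z,u)+\tilde O(\epsilon)$ in normalized units. By Lemma 1 and Minkowski's inequality, the $L^2$ norm of $\Pi^\perp(z,u)$ contracts by a fixed factor at each step, up to an addition $\tilde O(\epsilon)$. Iterating over $\lceil\log^2F\rceil$ layers shows that this norm is $\tilde O(\epsilon)$.

Define
$$\tilde e=e-\tfrac\nu2(h+m^\perp),\qquad\bar e=B\tilde e=e-\tfrac\nu2h .$$
From now on compute $q,r,v,w,t$ from $(\tilde e^\top z,\tilde e^\top u)$. This changes the normalized covariance by $\tilde O(\epsilon^2)$, so (7) and Proposition 1 remain valid. Put
$$Z=\frac z{\sqrt q},\qquad U=\frac{u-rz/q}{\sqrt w},\qquad x=\tilde e^\top Z,\qquad y=\tilde e^\top U,\qquad\eta=\frac r{\sqrt{qw}} .$$
Then $x,y$ are independent standard normals, $Z=xe+\tilde O(\epsilon)$, $U=ye+\tilde O(\epsilon)$, and $\eta=\tilde O(\epsilon^{1/2})$. The corresponding outputs are
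$$\mathbf X=\frac{\phi(z)}{\sqrt q}=Z-\frac t6x^3m+\tilde O(\epsilon^2),$$
$$\mathbf Y=\phi'(z)\odot U+\eta\big(\phi'(z)\odot Z-\mathbf X\big)=U-\Big(\frac t2x^2y+\frac t3\eta x^3\Big)m+\tilde O(\epsilon^2).\tag{11}$$
Let $X=\bar e^\top\mathbf X$ and $Y=\bar e^\top\mathbf Y$. The vector $\tilde B\tilde e$ is orthogonal to $e$ and has size $O(\epsilon)$, so the $\tilde B$ term of $T$ contributes $\tilde O(\epsilon^4)$. Up to that error,
$$\frac{q'}q=g\overline{X^2},\qquad\frac{w'}w=g\Big(\overline{Y^2}-\frac{\overline{XY}^2}{\overline{X^2}}\Big),\qquad\eta'=\frac{\eta\overline{X^2}+\overline{XY}}{\big(\overline{X^2}\,\overline{Y^2}-\overline{XY}^2\big)^{1/2}} .\tag{12}$$

**Step 2: the transverse profile.** Let $\mathsf K$ be the $2\times2$ array of vectors $\Pi^\perp\left(\begin{smallmatrix}\mathbb EZx&\mathbb EZy\\\mathbb EUx&\mathbb EUy\end{smallmatrix}\right)$. The transverse parts of $\mathbf X$ and $\mathbf Y$ are $\tilde O(\epsilon)$. Sampling and renormalization therefore change $\mathsf K$ by only $\tilde O(\epsilon^2)$, and (11) gives
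$$\mathsf K'=B\Big[\mathsf K-\frac t2\begin{pmatrix}1&0\\2\eta&1\end{pmatrix}m^\perp\Big]+\tilde O(\epsilon^2).$$
The matrix $B$ is a strict contraction on $e^\perp$. Iterate this recursion using (7), and recover the components along $e$ from $\tilde e^\top Z=x$ and $\tilde e^\top U=y$. The result is
$$\mathbb EZx=\bar e+\tilde O(\epsilon^{3/2}),\qquad\mathbb EUx=\tilde O(\epsilon^{3/2}),\qquad\mathbb EUy-\mathbb EZx=\tilde O(\epsilon^2),\qquad\mathbb EZy=\tilde O(\epsilon^2).\tag{13}$$
The residuals of $Z$ and $U$ after regression on $(x,y)$ are $\tilde O(\epsilon)$. Hence $\mathbb EZZ^\top$ and $\mathbb EUU^\top$ both equal $\bar e\bar e^\top+\tilde O(\epsilon^{3/2})$, and $\mathbb EZU^\top=\tilde O(\epsilon^{3/2})$.

**Step 3: population moments.** Taylor expansion gives
$$D_{ii}=1+3aq\bar e_i^2+15bq^2e_i^4+\tilde O(\epsilon^{5/2}),\qquad\psi_i=6a+60bqe_i^2+\tilde O(\epsilon^2).$$
Write $D\bar e=\alpha\tilde e+d$ with $d\perp e$. The tilt was chosen so that $d=\tilde O(\epsilon^{3/2})$. Also,
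$$\alpha=e^\top D\bar e=1-\frac t2+\Big(\frac34\varsigma+\frac5{12}\kappa\Big)\nu^2+\tilde O(\epsilon^{5/2}),$$
$$J:=q\sum_i\psi_i\bar e_i^4=-t\Big(1-2\varsigma\nu-\frac53\kappa\nu\Big)+\tilde O(\epsilon^{5/2}).$$
The first and third chaos components of $X$ and $Y$ are
$$X^{(1)}=\alpha x+d^\top Z,\qquad X^{(3)}=\frac q6\sum_i\bar e_i\psi_i\,{:}Z_i^3{:},$$
$$Y^{(1)}=\alpha y+d^\top U+\gamma^\top Z,\qquad Y^{(3)}=\frac q2\sum_i\bar e_i\psi_i\,{:}Z_i^2U_i{:}-\frac{t\eta}3\,{:}x^3{:}+\tilde O(\epsilon^{5/2}).$$
Here $\gamma_i=q\bar e_i\psi_i(\mathbb EZ_iU_i+\eta\,\mathbb EZ_i^2)=\tilde O(\epsilon^{3/2})$. The higher chaoses are $\tilde O(\epsilon^2)$, so they contribute $\tilde O(\epsilon^4)$ to second moments.

Replace $Y$ by $\tilde Y=Y-(e^\top\gamma/\alpha)X$, which leaves $w'$ unchanged. This replaces $\gamma$ by a vector $\tilde\gamma\perp e$ of size $\tilde O(\epsilon^{3/2})$, and changes the third chaos by $\tilde O(\epsilon^{5/2})$. By (13),
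$$\|\tilde Y^{(1)}\|^2-\|X^{(1)}\|^2=2\alpha\,d^\top(\mathbb EUy-\mathbb EZx)+2\alpha\,\tilde\gamma^\top\mathbb EZy+\tilde O(\epsilon^5)=\tilde O(\epsilon^{7/2}).$$
Wick's formula and Step 2 give
$$\|X^{(3)}\|^2=\frac{J^2}6+\tilde O(\epsilon^{7/2}),\qquad\|\tilde Y^{(3)}\|^2=\frac{J^2}2+\frac23t^2\eta^2+\tilde O(\epsilon^{7/2}).$$
Furthermore, $\mathbb EX\tilde Y=\tilde O(\epsilon^2)$ and $\mathbb EX^2=\alpha^2+J^2/6+\tilde O(\epsilon^{5/2})$.

If the channel averages in (12) are replaced by their expectations, $\Delta\log(w/q)$ therefore equals
$$\frac{J^2/3+2t^2\eta^2/3}{\alpha^2}+\tilde O(\epsilon^{7/2})=\frac{t^2}3+\frac{\nu^3}3\Big(1-4\varsigma-\frac{10}3\kappa\Big)+\frac23\nu^2\eta^2+\tilde O(\epsilon^{7/2}).\tag{14}$$

**Step 4: the sampling cost.** Let $(X_0,Y_0)$ be the Gram–Schmidt orthonormalization of $(X,Y)$ in $L^2$. Expand the logarithms in (12) about the means. Third moments of centred channel averages are $O(F^{-2})$, so the correction to (14) is
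$$\frac1F\Big(\tfrac12\mathbb EX_0^4-\tfrac12\mathbb EY_0^4-\mathbb EX_0^2Y_0^2\Big)+\tilde O(\epsilon^4).$$
By (11), up to errors $\tilde O(\epsilon^{3/2})$,
$$X_0=x-\tfrac t6(x^3-3x),\qquad Y_0=y-\tfrac t2(x^2-1)y .$$
To that accuracy the three moments are $3-4t$, $3$ and $1-2t$. The terms in $t$ cancel, so the correction is $-1/F+\tilde O(\epsilon^{7/2})$.

**Step 5: three averages.** Put $k_2=\frac1{12}-\frac32\varsigma-\frac56\kappa$. From (11), (12) and Step 3,
$$\mathbb E\Delta\log q=\log g+\log\mathbb EX^2-\frac1F+\tilde O(\epsilon^3)=\nu-t-k_2\nu^2+\tilde O(\epsilon^{5/2}),$$
$$\mathbb E(\Delta\log q)^2=\frac2F+\tilde O(\epsilon^3),\qquad\mathbb E\Delta\eta=-t\eta+\tilde O(\epsilon^2),\qquad\mathbb E(\Delta\eta)^2=\frac1F+\tilde O(\epsilon^{5/2}).$$
It follows that
$$\mathbb E\Delta\log^2(t/\nu)=-\frac{2(t-\nu)^2}\nu+\frac2F+\tilde O(\epsilon^{5/2}),\qquad\mathbb E\Delta(\eta^2)=-2\nu\eta^2+\frac1F+\tilde O(\epsilon^{5/2}).$$
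The increments of $\log q$, $\log^2(t/\nu)$ and $\eta^2$ have negligible averages. Hence, up to errors $O(F^{-7/4+\delta})$,
$$\nu\langle t\rangle=\nu^2-k_2\nu^3,\qquad\langle(t-\nu)^2\rangle=\frac\nu F,\qquad\nu^2\langle\eta^2\rangle=\frac\nu{2F}.$$
To the same accuracy, $\langle t^2\rangle=\nu^2-2k_2\nu^3+\nu/F$. Insert these averages and Step 4 into (10) and (14):
$$2\chi=\frac{\nu^2}3-\frac1F+\frac{2\nu}{3F}+\frac{\nu^3}3\Big(\frac56-\varsigma-\frac53\kappa\Big)+O(F^{-7/4+\delta}).$$
The bracket equals $-\frac23(1+K)$, which proves (2). □

### A.6 Proof of Theorem 2

On $\mathcal X$, put $d_\pm=\det\Sigma_\pm/\det\bar\Sigma$ and $q_\pm=(1\pm y_1)/2$. By (9), $\Upsilon_\pm\succeq\frac\theta6I$.

**Step 1: uniqueness.** Under $\mathcal L_0$, the logarithms of $q_\pm$ and $d_\pm$ have bounded drift and bounded quadratic variation rate. Also,
$$\partial_\Upsilon q_\pm\ge\tfrac\theta6-Cq_\pm,\qquad\partial_\Upsilon d_\pm\ge\tfrac\theta6\operatorname{tr}\Sigma_\pm-Cd_\pm .$$
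Let $\pi$ be a probability measure with $\int\mathcal Lf\,d\pi=0$ for all smooth $f$. Test with $\log(q_\pm+\delta)$ and $\log(d_\pm+\delta)$, and let $\delta\downarrow0$. This shows that $1/q_\pm$ and $\operatorname{tr}\Sigma_\pm/d_\pm$ are integrable. Hence $\pi$ is carried by the interior of $\mathcal X$.

The interior is connected, and $\mathcal L$ has smooth coefficients there. It is elliptic, because the noise of each positive definite $\Sigma_\pm$ is nondegenerate and the map $(\Sigma_+,\Sigma_-)\mapsto\mathsf Y$ is a submersion. The function $-\log(d_+d_-)$ tends to infinity at the boundary, and $\mathcal L$ applied to it is bounded above. So the diffusion never leaves the interior, and its martingale problem is well posed.

By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), a probability measure that annihilates $\mathcal Lf$ for all $f\in C_c^\infty$ is then invariant. An elliptic diffusion on a connected domain has positive transition densities, so it has at most one invariant probability. Thus $\pi$ is unique, and it is ergodic.

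**Step 2: convergence.** Take any sequence $F\to\infty$ along which $(s,p)$ converges. For each $F$, choose a sample path in the almost sure event and an ultrafilter. The corresponding occupation laws of $\mathsf Y$ have a convergent subsequence, because $\mathcal X$ is compact.

The matrix $\mathsf Y$ is unchanged when both top blocks undergo the same congruence by $\mathsf L$. So (7), (8) and Proposition 1 give, for every polynomial $f(\mathsf Y)$,
$$F\,\mathbb E\Delta f=\mathcal Lf+\tilde O(\epsilon^{1/2}).$$
After averaging, the limit law annihilates $\mathcal Lf$. Polynomials are dense in $C^2$, so the same holds for all smooth $f$. This proves that $\pi_s$ exists and is the limit. Uniqueness and compactness also give its continuity in $(s,p)$.

Now apply (8) to $f=\log(w/q)=\log\det\bar\Sigma-2\log q$. This function is invariant under $\mathsf L$, whose diagonal entries are equal. At $\bar\Sigma=I$ we have $\partial_\Upsilon f=(1+\theta)/3$, and
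$$N:=\mathcal L_0f=\sum_\pm\Big(2q_\pm^2-\tfrac12(\operatorname{tr}\Sigma_\pm)^2-\tfrac12\operatorname{tr}\Sigma_\pm^2\Big)=\tfrac12\big(y_1^2-y_1y_3-y_3^2-y_2^2-1\big).$$
By (10), $2F\chi-\Gamma(s)\to0$ along the subsequence. The sequence and the sample paths were arbitrary, so the convergence is uniform.

**Step 3: the pointwise bound.** Since $-y_1y_3-y_3^2\le y_1^2/4$, we have $N\le1/8$. For the lower bound, use $d_+-d_-=(y_1+y_3)/2$ and $d_++d_-=(1+\det\mathsf Y)/2$ to write
$$N=-(1-y_1^2)+(d_++d_-)-2(d_+-d_-)^2 .\tag{15}$$
With $x=|y_1+y_3|$, this gives $N\ge y_1^2-1+x(1-x)/2$. For $x\le1$ the right side is at least $-1$. For $x>1$ we have $|y_1|\ge x-1$, and the right side is at least $-9/8$. This proves claim 1.

**Step 4: large $s$.** Differentiating $\mathsf Y$ in the direction (3) gives
$$\partial_\Upsilon y_1=-\big(2\omega+\tfrac\theta3\big)y_1-\tfrac{1-\theta}6y_1(1-y_1^2),$$
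$$\partial_\Upsilon y_2=-\big(2\omega+\tfrac{1+\theta}3\big)y_2+\tfrac{1-\theta}2y_1^2y_2,$$
$$\partial_\Upsilon y_3=-\big(2\omega+\tfrac{1+\theta}2\big)y_3+(1-\theta)\big(\tfrac12y_1^2y_3+y_1y_2^2\big).$$
Hence
$$\partial_\Upsilon(y_1^2)\le-\tfrac{2\theta}3y_1^2,\qquad\partial_\Upsilon(y_2^2+y_3^2)\le-\tfrac12(y_2^2+y_3^2)+Cy_1^2 .$$
For each fixed polynomial $f$, stationarity gives $\int\partial_\Upsilon f\,d\pi_s=O(s^{-2})$. Therefore $\int\|\mathsf Y\|^2d\pi_s=O(s^{-2})$, which proves claim 2.

**Step 5: small $s$, the state.** Under $\mathcal L_0$, the variable $x=\operatorname{artanh}y_1=\frac12\log(q_+/q_-)$ is a standard Brownian motion. By Step 4, it remains an autonomous diffusion under $\mathcal L$. Its stationary density is proportional to
$$\exp\Big(-s^2\Big[\big(2\omega+\tfrac\theta3\big)\sinh^2x+\tfrac{1-\theta}3\log\cosh x\Big]\Big).$$
As $s\to0$, the integral of this function is $2\log(1/s)+O(1)$. Since $\int\operatorname{sech}^2x\,dx=2$, dominated convergence gives
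$$\int(1-y_1^2)\,d\pi_s=\frac{1+o(1)}{\log(1/s)} .\tag{16}$$

**Step 6: small $s$, the determinants.** Put
$$d_0=\det\bar\Sigma-\det\Sigma_+-\det\Sigma_-=\operatorname{tr}\big(\operatorname{adj}(\Sigma_+)\Sigma_-\big),\qquad\Theta_\pm=\frac{\det\Sigma_\pm+s\det\bar\Sigma}{d_0}.$$
Each $\Theta_\pm$ is a smooth function of $\mathsf Y$ in the interior of $\mathcal X$.

The function $d_0$ is bilinear in the two blocks, so $\mathcal L_0d_0=0$. Its quadratic variation rate is $4\operatorname{tr}\big((\operatorname{adj}(\Sigma_+)\Sigma_-)^2\big)\le4d_0^2$. Hence $\mathcal L_0\log d_0\ge-2$. Also $\partial_\Upsilon d_0\ge0$, because $\Upsilon_\pm\succeq0$.

On the other hand, $\mathcal L_0\log\det\Sigma_\pm=-3$. The drifts and quadratic variation rates of $\log\det\Sigma_\pm$ and $\log\det\bar\Sigma$ under $\mathcal L_0$ are bounded. For $s\le1$ it follows that $\log\Theta_\pm$ has bounded quadratic variation rate and
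$$\mathcal L\log\Theta_\pm\le-1+\frac{Cs}{d_\pm+s}.$$

For a small fixed $\alpha\in(0,1)$, take $f=\log(1+\Theta_+^\alpha+\Theta_-^\alpha)\ge0$. At $\bar\Sigma=I$ we have $d_0+d_++d_-=1$. The weights $\Theta_\pm^\alpha/(1+\Theta_+^\alpha+\Theta_-^\alpha)$ are therefore comparable to $(d_\pm+s)^\alpha$. The chain rule gives
$$\mathcal Lf\le C\sum_\pm s\,(d_\pm+s)^{\alpha-1}-c\sum_\pm(d_\pm+s)^\alpha\le Cs^\alpha-c\,(d_++d_-).$$
Apply Itô's formula up to the exit times of compact subsets of the interior. Since $f\ge0$ and the right side is bounded, we may remove the stopping and take the ergodic average. This yields $\int(d_++d_-)\,d\pi_s\le Cs^\alpha$.

Combining this bound with (15) and (16) gives
$$\Gamma(s)=-\frac{1+o(1)}{\log(1/s)}+O(s^\alpha),$$
which is claim 3. □
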